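\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bI}{\mathbf{I}}

\begin{document}

\title[Converting Wasserstein bounds to total variation bounds]{The cost of converting Wasserstein bounds to total variation bounds for Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jovanovski (2014) converted a Wasserstein bound for an $N$-pixel Gibbs sampler into a total variation bound by adding about $N\log N$ steps, and proposed two conditions under which the method should work for other models. We determine how far this conversion can be improved for positive Markov random fields with values in $[0,1]$, degree $N^{o(1)}$, and full conditionals that are $N^{o(1)}$-Lipschitz in relative entropy. If $\vartheta(r)$ steps bring the $\ell_1$ Wasserstein distance down to $r$, the mixing time is at most $\lceil\sup_{\delta\le r\le N}\{\vartheta(r)+N\log(r/\delta)\}\rceil$, where $\delta=N^{-o(1)}$. We construct fields that attain this bound to leading order, for every continuous Wasserstein profile on the $N\log N$ scale that is no faster than coupon collecting. In particular, the added $N\log N$ steps are sometimes necessary. When the conditional log-densities are Lipschitz, the sum can be replaced by a maximum. Finally, a six-pixel example shows that Jovanovski's second condition cannot be dropped.
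\end{abstract}

\maketitle

\section{Introduction}

O. Jovanovski \cite{J} bounded the total variation mixing time of a sampler that A.L. Gibbs \cite{G} had studied for the restoration of greyscale images. The $N$ pixels are the vertices of a graph of maximum degree $\Delta\ge1$. Given a noisy observation $y\in\mathbb{R}^N$, the target density on $[0,1]^N$ is
\begin{equation}\label{eq:post}
\pi(x)\propto\exp\Big\{-\frac1{2\sigma^2}\sum_i(x_i-y_i)^2-\frac{\gamma^2}2\sum_{\langle i,j\rangle}(x_i-x_j)^2\Big\},
\end{equation}
where the second sum is over edges. The proof in \cite{J} takes a Wasserstein bound as given and converts it, and the paper closes by proposing the same conversion for other models. We ask how efficient such a conversion can be.

Let pixel $i$ take values in a Borel set $S_i\subseteq[0,1]$ with a reference probability measure $\nu_i$. By a \emph{field} we mean a probability measure $\pi$ on $\prod_iS_i$ whose density with respect to $\bigotimes_i\nu_i$ factors over the cliques of the graph, each factor being bounded away from $0$ and $\infty$. The full conditional law at $i$ is denoted by $\pi_i^x$ and its density by $\pi_i(\cdot|x)$. It depends on $x$ only through the neighbours $j\sim i$. A step of the Gibbs sampler $X^t$ picks a uniform pixel $i$ and redraws it from its full conditional.

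The Wasserstein distance $d_W$ between two laws is the infimum of $\E\,d(X,Z)$ over their couplings. Unless another metric is named, $d(x,z)=\sum_i|x_i-z_i|$. The total variation distance $d_{TV}$ is the infimum of $\Prob[X\ne Z]$, and $D(\cdot\|\cdot)$ denotes relative entropy. Taking suprema over the initial image, put $W(t)=\sup d_W(X^t,\pi)$ and
\[
\vartheta(r)=\min\{t\ge0:W(t)\le r\},\qquad
\tau(\epsilon)=\min\{t\ge0:\sup d_{TV}(X^t,\pi)\le\epsilon\}.
\]
Both suprema are non-increasing in $t$, by convexity and the Markov property. Throughout, $0<\epsilon<1$ and $M=\lceil N\log(2N/\epsilon)\rceil$. The results of Gibbs and Jovanovski are as follows.

\begin{thm}[\cite{G,J}]\label{thm:old}
Consider \eqref{eq:post} on a graph without isolated vertices. Let $\kappa=1+\Delta\gamma^2\sigma^2$ and $\vartheta_0(r)=\log\frac{r}{\Delta N}\big/\log\big(1-\frac1{\kappa N}\big)$. Then $W(t)\le r$ for $t>\vartheta_0(r)$, and $d_{TV}(X^t,\pi)\le\epsilon$ for
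\[
t>\vartheta_0(\omega^2)+M.
\]
Here $\omega=\big(1-(1-\epsilon/2)^{1/M}\big)/(1+e^{\Xi})$, where $\Xi$ is explicit and grows quadratically with $\max_i|y_i|$.
\end{thm}

The closing remark of \cite{J} singles out two properties behind this result. We write them as
\begin{gather}
\sum_i d_{TV}(\pi_i^x,\pi_i^z)\le B\,d(x,z)\quad\text{for all }x,z,\tag{TV}\label{TV}\\
\text{writing the same value at the same pixel of $x$ and $z$ does not increase $d(x,z)$.}\tag{NE}\label{NE}
\end{gather}
For any metric with these properties, the argument of \cite{J} gives
\begin{equation}\label{eq:additive}
\tau(\epsilon)\le\vartheta\Big(\frac{\epsilon N}{2BM}\Big)+M .
\end{equation}
Indeed, one tries to make two copies at distance $d$ write equal values for $M$ steps. Each attempt fails with probability at most $Bd/N$, and some pixel is missed with probability at most $\epsilon/2$.

This is a form of the one-shot coupling of Roberts and Rosenthal \cite{RR}. Madras and Sezer \cite{MS} developed that method into a general conversion for kernels with densities, which Qin and Hobert \cite{QH} applied in high dimension. A random-scan sampler with continuous pixels has no density until every pixel has been visited, so one is led to append a block of order $N\log N$ steps. The recent estimate of Goyal, Deligiannidis and Kantas \cite[Proposition 4.6]{GDK} also uses such a block. Stronger conclusions are available from structural hypotheses, such as Dobrushin's condition \cite{WW}, contractive couplings \cite{CMS} or log-concavity \cite{ALZ}. When only a bound on $W$ is given, we know of no earlier result that removes the additive term in \eqref{eq:additive} or shows that it is needed.

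It turns out that the answer depends on the whole function $\vartheta$. We work with the relative entropy version of \eqref{TV},
\begin{equation}
\sum_i D(\pi_i^x\|\pi_i^z)\le B\,d(x,z)\quad\text{for all }x,z.\tag{KL}\label{KL}
\end{equation}
If two laws satisfy $|\log(dP/dQ)|\le b$, then
\begin{equation}\label{eq:KLTV}
D(P\|Q)\le\int\log\frac{dP}{dQ}\,d(P-Q)\le2b\,d_{TV}(P,Q).
\end{equation}
So \eqref{TV} with $B=N^{o(1)}$ implies \eqref{KL} with $B=N^{o(1)}$ whenever all the ratios $\pi_i(v|x)/\pi_i(v|z)$ are at most $\exp(N^{o(1)})$.

\begin{thm}\label{thm:upper}
Let $\pi$ be a field satisfying \eqref{KL} with $B\ge1$. Put
\[
K=15\Delta^4(\log N+2)^2,\qquad \delta=\epsilon^4B^{-2}K^{-11}e^{-6\sqrt{\log N\log K}}.
\]
Then $d_{TV}(X^t,\pi)\le\epsilon$, from every initial image, whenever
\begin{equation}\label{eq:main}
t\ge\sup_{\delta\le r\le N}\big\{\vartheta(r)+N\log(r/\delta)\big\}.
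\end{equation}
\end{thm}

Suppose that $\epsilon$ is fixed and that $B$ and $\Delta$ are $N^{o(1)}$, so that $\delta=N^{-o(1)}$. A bound $W(t)\le Ne^{-\lambda t/N}$ with fixed $\lambda>0$ then gives $\tau(\epsilon)\le(\max\{1,1/\lambda\}+o(1))N\log N$, whereas \eqref{eq:additive} gives the constant $1+1/\lambda$. No contraction property is assumed.

Our main example shows that \eqref{eq:main} is optimal for each prescribed shape of $\vartheta$. The condition $w(a)\ge1-a$ below says that $W(t)$ falls no faster than the expected number of unvisited pixels.

\begin{thm}\label{thm:lower}
Let $w$ be continuous and non-increasing on $[0,1]$, with $w(a)\ge1-a$. For all large $N$ there is a field with at most two values per pixel and $\Delta=O(\log^6N)$, satisfying \eqref{NE} and also \eqref{TV} and \eqref{KL} with $B=O(\log^8N)$, such that for fixed $a$ and $\epsilon$,
\begin{align}
\vartheta(N^a)&=(w(a)+o(1))\,N\log N &&(0\le a<1),\label{eq:prof1}\\
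\vartheta(N^a)&\le(\max\{w(0),1-a\}+o(1))\,N\log N &&(a<0),\label{eq:prof2}\\
\tau(\epsilon)&=\Big(\max_{0\le a\le1}\{w(a)+a\}+o(1)\Big)N\log N.\label{eq:tau}
\end{align}
The right-hand side of \eqref{eq:main} has the same asymptotics as \eqref{eq:tau}.
\end{thm}

For example, take $w\equiv4$. The Wasserstein distance falls from $N^{0.99}$ to $N^{-3}$ at time $(4+o(1))N\log N$, while mixing takes $(5+o(1))N\log N$ steps. Thus the coefficient of $M$ in \eqref{eq:additive} cannot be lowered, even if one waits for the much finer accuracy $\omega^2\approx N^{-2}$ used in Theorem \ref{thm:old}.

These fields are not of the form \eqref{eq:post}. A stronger kind of regularity, which \eqref{eq:post} has, rules out their behaviour.

\begin{thm}\label{thm:smooth}
Suppose that a field satisfies $|\log\pi_i(v|x)-\log\pi_i(v|z)|\le L\sum_{j\sim i}|x_j-z_j|$ for some $L>0$ and all $i,v,x,z$. With $\lambda=\log(16N/\epsilon^2)$,
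\[
\tau(\epsilon)\le\max\Big\{\vartheta\Big(\frac{\epsilon^2}{2L(\Delta+1)\lambda}\Big),\ \lceil N\lambda\rceil\Big\}.
\]
\end{thm}

In \eqref{eq:post}, the derivative of $\log\pi_i(v|x)$ in a neighbouring value $x_j$ is $\gamma^2$ times the difference between $v$ and the mean of $\pi_i^x$. Hence $L=\gamma^2$ works for every $y$. For fixed $\gamma,\sigma,\Delta,\epsilon$, Gibbs' bound converts to $(\kappa+o(1))N\log N$ uniformly in $y$, while Theorem \ref{thm:old} gives $(3\kappa+1+o(1))N\log N$ for bounded $y$. This is only an illustration, and we do not claim that $\kappa$ is the true constant for that model.

Finally, \cite{J} regards \eqref{NE} as the milder condition, and suggests that metrics violating it should exist. We show that without it, the Wasserstein bound and \eqref{TV} give no bound on the mixing time at all.

\begin{thm}\label{thm:metric}
There are absolute constants $C,c>0$ with the following property. For every integer $T\ge1$ there are a finite set $S$, a strictly positive distribution on $S^6$, and a metric $\rho\le1$ on $S^6$ such that, with $\rho$ in place of $d$, condition \eqref{TV} holds with $B=6$ and $W(t)\le Ce^{-ct}$ for all $t\ge0$, but $\tau(1/2)>T$.
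\end{thm}

Section \ref{sec:upper} proves Theorems \ref{thm:upper} and \ref{thm:smooth}. Sections \ref{sec:lower} and \ref{sec:metric} give the two constructions, and we end with a remark on the arguments and their limits.

\section{From $d_W$ to $d_{TV}$ at every accuracy}\label{sec:upper}

A \emph{word} $I=(i_1,\dots,i_k)$ is a list of pixels to be updated, and $U(I)$ is the set of pixels that it omits. Random words are always uniform. A \emph{record} for $I$ is a list $\bv=(v_1,\dots,v_k)$ with $v_l\in S_{i_l}$. Starting from $x^0=x$, obtain $x^l$ from $x^{l-1}$ by writing $v_l$ at $i_l$, and put $x[I,\bv]=x^k$. The record produced by the sampler when it starts from $x$ and follows $I$ has a law $R_I^x$, with density
\begin{equation}\label{eq:record}
\prod_{l=1}^k\pi_{i_l}(v_l|x^{l-1}).
\end{equation}
If $Z\sim\pi$ and $\bv\sim R_I^Z$, then $Z[I,\bv]\sim\pi$. Also,
\begin{equation}\label{eq:erase}
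d(x[I,\bv],z[I,\bv])=\sum_{i\in U(I)}|x_i-z_i|.
\end{equation}

\begin{lem}\label{lem:record}
Under \eqref{KL}, a random word $I$ of any length satisfies $\E\,D(R_I^x\|R_I^z)\le B\,d(x,z)$.
\end{lem}
\begin{proof}
By the chain rule, the $l$th entry of the record contributes $\E\,D(\pi_{i_l}^{x^{l-1}}\|\pi_{i_l}^{z^{l-1}})$, where the same values have been written into $x$ and $z$. Averaging over $i_l$ bounds this by $(B/N)\,\E\,d(x^{l-1},z^{l-1})$. By \eqref{eq:erase} this equals $(B/N)(1-1/N)^{l-1}d(x,z)$. Now sum over $l$.
\end{proof}

When two laws $P$ and $Q$ are understood, $D(\xi)$ denotes the relative entropy of the $P$-law of $\xi$ with respect to its $Q$-law. The next lemma is a standard form of Shearer's inequality (see \cite{MT}).

\begin{lem}\label{lem:shearer}
Suppose that $V_1,\dots,V_n$ are conditionally independent given $\xi$ under $Q$. If each index lies in at most $qm$ of the sets $\mathcal C_1,\dots,\mathcal C_m\subseteq\{1,\dots,n\}$, then
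\[
\frac1m\sum_{j=1}^mD\big(\xi,(V_c)_{c\in\mathcal C_j}\big)\le D(\xi)+q\,D(\xi,V_1,\dots,V_n).
\]
\end{lem}
\begin{proof}
Let $e_c=\E_P\,D\big(P(V_c\in\cdot\,|\xi,V_1,\dots,V_{c-1})\,\big\|\,Q(V_c\in\cdot\,|\xi)\big)$. The chain rule gives $D(\xi,V_1,\dots,V_n)=D(\xi)+\sum_ce_c$. By convexity, conditioning on fewer of the $V$'s in the first argument cannot increase $e_c$. Hence the $j$th summand is at most $D(\xi)+\sum_{c\in\mathcal C_j}e_c$, and we average over $j$.
\end{proof}

Fix $X^0=x$. Since $X^t$ may have infinite relative entropy, we follow an auxiliary process. Let $Y^0\sim\pi$ be independent of the sampler, and whenever $X$ writes a value at a pixel, write it into $Y$ too. Then
\begin{equation}\label{eq:shadow}
\E\,d(X^s,Y^s)\le Ne^{-s/N},\qquad\Prob[X^s\ne Y^s]\le Ne^{-s/N}.
\end{equation}
Let $F(s)$ be the relative entropy of the law of $Y^s$ with respect to $\pi$.

\begin{lem}\label{lem:rec}
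Under \eqref{KL}, for all integers $s\ge0$ and $h\ge\log K$, we have $F(s)\le BN$ and
\begin{equation}\label{eq:rec}
F(s+hN)\le Ke^{-h}F(s)+Be^h\big(W(s)+Ne^{-s/N}\big).
\end{equation}
\end{lem}
\begin{proof}
Given the word $I$ of the first $s$ updates, $(Y^0,\bv)$ has law $\pi(dz)R_I^x(d\bv)$. Compare this with $\pi(dz)R_I^z(d\bv)$, under which $z[I,\bv]\sim\pi$. Data processing, convexity and Lemma \ref{lem:record} give $F(s)\le B\int d(x,z)\pi(dz)\le BN$.

For \eqref{eq:rec}, put $u=\lceil1+4\log\Delta\rceil\le h$ and $m=\lfloor e^{h-u}\rfloor$. Take independent random words $\bI=(I^0,I^1,\dots,I^m)$, where $I^0$ has length $uN$ and the others have length $(h-u)N$. From an image $z$, run the sampler along $I^0$. Then run $m$ independent continuations from the resulting image, along $I^1,\dots,I^m$. Let $R_\bI^z$ be the joint law of the records $\bv=(\bv^0,\dots,\bv^m)$. The chain rule, Lemma \ref{lem:record} and \eqref{eq:erase} give
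\begin{equation}\label{eq:tree}
\E\,D(R_\bI^z\|R_\bI^{z'})\le(m+1)B\,d(z,z')\le Be^hd(z,z').
\end{equation}

Fix $\bI$, and consider two laws for a pair $(Y,\bv)$. Under $P$, we take $Y=Y^s$ and, given $(X^s,Y^s)$, draw $\bv$ from $R_\bI^{X^s}$. Under $Q$, we take $Y\sim\pi$ and draw $\bv$ from $R_\bI^Y$. Put $U=U(I^0)$ and
\[
V=Y[I^0,\bv^0],\qquad V^{(j)}=V[I^j,\bv^j],\qquad\xi=\big((V_i)_{i\notin U},\bv^1,\dots,\bv^m\big).
\]
Under $Q$, the images $V$ and $V^{(j)}$ have law $\pi$. Under $P$, averaged over $\bI$, each $V^{(j)}$ has the law of $Y^{s+hN}$. By convexity,
\begin{equation}\label{eq:a}
F(s+hN)\le\E_\bI\,\frac1m\sum_{j=1}^mD(V^{(j)}).
\end{equation}

The variable $\xi$ is a function of $\bv$ alone. For any coupling of $X^s$ with $Z\sim\pi$, joint convexity therefore gives $D(\xi)\le\E\,D(R_\bI^{X^s}\|R_\bI^Z)$. Averaging over $\bI$ and optimizing the coupling, we obtain from \eqref{eq:tree} that
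\begin{equation}\label{eq:b}
\E_\bI D(\xi)\le Be^hW(s).
\end{equation}
Likewise, the chain rule and convexity give
\begin{equation}\label{eq:c}
D(\xi,V)\le D(Y,\bv)\le F(s)+\E\,D(R_\bI^{X^s}\|R_\bI^{Y^s}).
\end{equation}
By \eqref{eq:tree} and \eqref{eq:shadow}, the last term has mean at most $Be^hNe^{-s/N}$ over $\bI$.

Join two pixels of $U$ if their graph distance is at most two, and call the resulting components \emph{clusters}. Under $Q$, the density of $(V,\bv^1,\dots,\bv^m)$ is $\pi(V)$ times $m$ products of the form \eqref{eq:record}. For fixed records, each factor depends on $V$ only through a clique or through the neighbours of one pixel, so it involves at most one cluster. Hence the restrictions of $V$ to the clusters are conditionally independent given $\xi$ under $Q$.

Let $\mathcal C_j$ be the set of clusters that meet $U(I^j)$. Then $V^{(j)}$ is determined by $\xi$ and the restrictions of $V$ to the clusters in $\mathcal C_j$. Let $\Gamma$ be the largest cluster size, let $H_i=\#\{j\ge1:i\in U(I^j)\}$, and let $H=\max_iH_i$. Lemma \ref{lem:shearer} applies with $q=\min\{1,\Gamma H/m\}$. Together with \eqref{eq:a}--\eqref{eq:c}, it yields
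\[
F(s+hN)\le(\E q)\,F(s)+Be^h\big(W(s)+Ne^{-s/N}\big).
\]

It remains to bound $\E q$. The graph joining pixels at distance at most two has degree at most $\Delta^2$. A connected set of $k$ vertices in it is traced by a walk of length $2(k-1)$, so there are at most $N\Delta^{4k}$ such sets. Each lies in $U$ with probability at most $e^{-ku}$. Thus $\Prob[\Gamma\ge k]\le Ne^{-k}$, and $\E\Gamma\le\log N+2$. Each $H_i$ is binomial with mean at most $me^{-(h-u)}\le1$, so
\[
\E H\le\log\sum_i\E e^{H_i}\le\log N+e-1.
\]
Since $\Gamma$ and $H$ are independent, $\E q\le2e^{u-h}(\log N+2)^2\le Ke^{-h}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\Lambda=\log(N/\delta)$, $h=\lceil\sqrt{\Lambda\log K}\rceil$ and $k=\lfloor\Lambda/h\rfloor$. Then $h\ge\log K$, $K^k\le e^h$ and $N\le\delta e^{(k+1)h}$. Taking $r=N$ in \eqref{eq:main} gives $t\ge N\Lambda$. For $1\le l\le k$, we may also take $r=\delta e^{lh}$. It follows that at time $s=t-lhN\ge0$, both $W(s)$ and $Ne^{-s/N}$ are at most $\delta e^{lh}$. Iterating Lemma \ref{lem:rec} from time $t-khN$,
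\[
F(t)\le(Ke^{-h})^kBN+\sum_{l=1}^k(Ke^{-h})^{l-1}\,2B\delta e^{(l+1)h}\le3B\delta e^{2h}K^k\le3B\delta e^{3h}.
\]
By subadditivity of the square root and the inequality of arithmetic and geometric means,
\[
3h\le3+3\sqrt{\log N\log K}+\tfrac12\log(1/\delta)+\tfrac92\log K.
\]
The definition of $\delta$ now gives $F(t)\le3e^3\epsilon^2/K\le\epsilon^2$, since $N\ge2$. Pinsker's inequality and \eqref{eq:shadow} yield $d_{TV}(X^t,\pi)\le\epsilon/\sqrt2+\delta\le\epsilon$.
\end{proof}

Theorem \ref{thm:smooth} rests on the regularity of the density of $X^t$. Lipschitz log-densities were used to compare entropy with Wasserstein distance by Polyanskiy and Wu \cite{PW}, and in the study of mixing by Salez \cite{S}.

\begin{lem}\label{lem:lip}
Assume the hypothesis of Theorem \ref{thm:smooth}. Let $I$ be a word containing every pixel, such that for each $j$ at most $m$ of the letters after the last occurrence of $j$ are neighbours of $j$. Then the image produced from $x$ along $I$ has a density $f$ with respect to $\pi$, and $\log f$ is $Lm$-Lipschitz.
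\end{lem}
\begin{proof}
By detailed balance, \eqref{eq:record} equals
\[
\frac{\pi(x^k)}{\pi(x)}\prod_{l=1}^k\pi_{i_l}\big(x^{l-1}_{i_l}\,\big|\,x^l\big).
\]
The final image $z=x^k$ consists of the last value written at each pixel. So $f(z)$ is $1/\pi(x)$ times the integral of the product over the other entries of the record. The argument $x^{l-1}_{i_l}$ is an overwritten value, and is not one of the variables $z_j$. Therefore $z_j$ enters the $l$th factor only if $i_l\sim j$ and $l$ comes after the last occurrence of $j$. Changing $z_j$ to $z_j'$ multiplies the integrand by at most $e^{Lm|z_j-z_j'|}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $t$ be the stated maximum and let $m=(\Delta+1)\lambda$. Reading a random word of length $t$ backwards, we see that it fails the condition of Lemma \ref{lem:lip} with probability
\[
p\le Ne^{-t/N}+N\Big(\frac{\Delta}{\Delta+1}\Big)^m\le2Ne^{-\lambda}=\frac{\epsilon^2}8.
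\]
Let $\mu=f\pi$ be the law of $X^t$ given that the condition holds. Mixtures preserve the conclusion of Lemma \ref{lem:lip}. Hence $g=(f-1)/(f+1)=\tanh(\frac12\log f)$ is $Lm/2$-Lipschitz and bounded by $1$. By Cauchy--Schwarz,
\[
2\,d_{TV}(\mu,\pi)^2\le\int\frac{(f-1)^2}{f+1}\,d\pi=\int g\,d(\mu-\pi)\le\frac{Lm}2W(t)+2p\le\frac{\epsilon^2}2.
\]
Thus $d_{TV}(X^t,\pi)\le\epsilon/2+p\le\epsilon$.
\end{proof}

\section{Fields that attain the bound}\label{sec:lower}

Fix $w$ as in Theorem \ref{thm:lower}, let $N$ be large, and put
\[
\ell=\lceil\log N\rceil^2,\qquad n=2\ell^3,\qquad\eta=e^{-\ell},\qquad J=\lfloor N/(n+1)\rfloor.
\]
The field consists of $J$ independent blocks, each a clique of $n+1$ pixels. Any remaining pixels are isolated and take only the value $0$. A block has $n$ \emph{timer} pixels with values in $\{0,1\}$ and one \emph{marker} with values in $\{0,\eta\}$. Its \emph{count} is the number of timers equal to $1$. Block $b$ has the parameter
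\[
T_b=2+\Big\lceil w\Big(\frac{\log b}{\log N}\Big)\log N\Big\rceil\qquad(1\le b\le J),
\]
which is non-increasing in $b$ and is $O(\log N)$. For a block with parameter $T$, define
\[
p_j=\begin{cases}\max\{1-j/\ell,\,0\},&0\le j<n/2,\\[2pt]
\dfrac j{n-1}-\dfrac1{2T},&n/2\le j\le n-1.\end{cases}
\]
Let $\hat p_j$ be the point of $[\eta^2,1-\eta^2]$ nearest to $p_j$. Call the marker \emph{correct} if it equals $\eta$ and the count is at least $n/2$, or if it equals $0$ and the count is less than $n/2$. A configuration of the block with count $k$ receives the weight
\[
\prod_{j<k}\frac{\hat p_j}{1-\hat p_j}\ \times\ \begin{cases}1-\eta&\text{if the marker is correct,}\\ \eta&\text{otherwise.}\end{cases}
\]

We compare the sampler with an \emph{ideal chain}, which also updates a uniform pixel at each step. It gives a marker its correct value. It sets a timer to $1$ with probability $p_j$, where $j$ is the number of other timers in the block that equal $1$.

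\begin{lem}\label{lem:field}
The field satisfies \eqref{TV} and \eqref{KL} with $B=8\ell n$. From any image, one step of its sampler is within $\eta$ in total variation of one step of the ideal chain.
\end{lem}
\begin{proof}
An updated marker is correct with probability $1-\eta$. An updated timer equals $1$ with probability $\hat p_j$, whatever the marker, unless $j=n/2-1$. In that case $p_j=0$, and the odds of a $1$ are
\[
\frac{\eta^2}{1-\eta^2}\Big(\frac{1-\eta}\eta\Big)^{\pm1},
\]
so its probability lies in $[\eta^4,\eta]$. This proves the second assertion. It also shows that changing a marker, which moves the image by $\eta$, changes $n$ conditionals by at most $\eta$ each. Changing a timer moves the image by $1$ and affects at most $n$ conditionals. The triangle inequality gives \eqref{TV} with constant $n$. All conditional probabilities are at least $\eta^4$, so \eqref{eq:KLTV} with $b=4\ell$ gives \eqref{KL}.
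\end{proof}

Call a quantity \emph{negligible} if it is $O(N^{-A})$ for every $A$, uniformly over blocks, initial images and times up to $N^2$. Since $N^3\eta$ is negligible, up to time $N^2$ we may replace the sampler by the ideal chain at negligible cost in both $d_{TV}$ and $d_W$.

In the ideal chain, the timers evolve without reference to the markers. When a timer of a block with count $k$ is chosen, the count rises with probability $(n-k)p_k/n$ and falls with probability $k(1-p_{k-1})/n$. Couple the counts for all initial values by choosing the same pixels and using a common uniform variable, with low values causing a fall and high values a rise. Since $(n-k)p_k+(k+1)(1-p_k)\le n$, this coupling preserves order. Write $T'=T+\lceil\log n\rceil+3$.

\begin{lem}\label{lem:count}
For a block with parameter $T$ in the ideal chain, the following hold outside an event of negligible probability.
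\begin{enumerate}
\item[(i)] The count started from $n$ exceeds $n/2$ at all times up to $(T-1)N$.
\item[(ii)] From time $T'N$ on, the counts for all initial values coincide and are at most $\ell$.
\end{enumerate}
\end{lem}
\begin{proof}
The drift at $k$ is $N^{-1}[(n-k)p_k-k(1-p_{k-1})]$. It equals $-n/(2TN)$ for $k>n/2$, and is at most this for $k=n/2$. Start from $n$, and let $\mathcal M_t$ be the displacement minus the accumulated drift. This martingale has increments bounded by $2$. Up to time $(T+1)N$, its conditional variances sum to at most $v=n(T+1)$. Freedman's inequality \cite{F} gives
\[
\Prob\Big[\max_{t\le(T+1)N}|\mathcal M_t|\ge z\Big]\le2\exp\Big(-\frac{z^2}{2v+4z}\Big).
\]
For $z=n/(2T)$, the exponent has order $n/T^3$, which is at least a constant times $\log^3N$. So we may assume that $|\mathcal M_t|<n/(2T)$ throughout. Then (i) holds, and the count falls below $n/2$ by time $(T+1)N$.

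While $\ell<k<n/2$, every timer update writes $0$. Let $u=\lceil\log n\rceil+1$. If the count still exceeds $\ell$ after $uN$ more steps, then some $\ell$ timers were not visited during those steps. This has probability at most $n^\ell e^{-\ell u}\le e^{-\ell}$. The set $\{0,\dots,\ell\}$ is absorbing because $p_\ell=0$, and by monotonicity it now contains all the copies.

On this set the drift is the affine function $N^{-1}[n-k-k(n-1)/\ell]$. After $N$ further steps, the expected difference between the top and bottom copies is therefore at most $\ell e^{-n/\ell}$. This is negligible, which proves (ii).
\end{proof}

Start the chain from $\pi$ and run it for $N^2$ steps. Except with negligible probability, all counts are at most $\ell$ throughout the second half of the run, and every marker is visited in that half. Stationarity gives
\begin{equation}\label{eq:equil}
\pi(\text{some count exceeds $\ell$, or some marker equals $\eta$})\quad\text{is negligible.}
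\end{equation}
The next proof uses a matching of coordinates familiar from the mean-field Ising model \cite{LLP}.

\begin{lem}\label{lem:W}
For $t\le N^2$, up to a negligible error,
\[
W(t)\le2Ne^{-(1-1/\ell)t/N}+n\,\#\{b:T_b'N>t\}.
\]
\end{lem}
\begin{proof}
The markers contribute at most $N\eta$. By convexity, it is enough to compare the timers of the ideal chains started from two arbitrary images $x$ and $z$.

Suppose first that $x$ and $z$ have equal counts in each block. Within each block, pair the timers where $(x_i,z_i)=(1,0)$ with those where $(x_i,z_i)=(0,1)$. When the first chain updates a paired timer, let the second update its partner. Otherwise let them update the same pixel. The two chosen timers have the same current value, and hence the same update probabilities, so we write the same value in both. The counts stay equal. In a block with count $k$, a given pair of disagreements disappears with probability
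\[
\frac{1-p_{k-1}+p_k}N\ge\frac{1-1/\ell}N,
\]
and no disagreement is created. So the expected distance at time $t$ is at most $Ne^{-(1-1/\ell)t/N}$.

In general, form $x^*$ and $z^*$ by permuting the timers of $x$ and $z$ uniformly and independently within blocks. The preceding bound applies to $(x,x^*)$ and to $(z,z^*)$. For the chains started from $x^*$ and $z^*$, symmetry shows that the timers at time $t$ are uniformly arranged given the counts. Couple the counts as in Lemma \ref{lem:count}, and use the same arrangement in each block where they agree. Up to a negligible error, only blocks with $T_b'N>t$ contribute, each at most $n$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $\Delta=n$, the metric $d$ satisfies \eqref{NE}, and Lemma \ref{lem:field} gives \eqref{TV} and \eqref{KL}.

Fix $\beta>0$. For $0<a<1$, take $t=\lceil(w(a)+\beta)N\log N\rceil$ in Lemma \ref{lem:W}. The first term is $o(N^a)$ because $w(a)\ge1-a$. By continuity of $w$, for large $N$ we have $T_b'N\le t$ whenever $b\ge N^a/(2n)$. So the second term is at most $N^a/2$. For $a\le0$, take $t=\lceil(\max\{w(0),1-a\}+\beta)N\log N\rceil$. The first term is again $o(N^a)$, and the second vanishes. This proves \eqref{eq:prof2} and the upper bound in \eqref{eq:prof1}.

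For the lower bounds, start with every timer equal to $1$ and every marker equal to $\eta$. Let $0\le a<1$ and $b=\lceil2N^a\rceil$. The number of blocks with count at least $n/2$ is a $1$-Lipschitz function. At time $(T_b-1)N=(w(a)+o(1))N\log N$, its mean is at least $b-o(1)$ by Lemma \ref{lem:count}(i). Under $\pi$ its mean is $o(1)$ by \eqref{eq:equil}. Hence $W>N^a$ at that time, which completes \eqref{eq:prof1}.

Next let $0\le a<a'<1$ and $b=\lceil N^{a'}\rceil$. At time $(T_b-1)N$, the first $b$ markers still equal $\eta$, except with negligible probability. Run a further $\lfloor aN\log N\rfloor$ steps. The number of these markers that are not visited during the further steps has mean $N^{a'-a+o(1)}$. Its variance is at most its mean, because the events of being unvisited are negatively correlated. So with probability tending to $1$, some marker still equals $\eta$. By \eqref{eq:equil},
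\[
\tau(\epsilon)\ge(w(a')+a-o(1))N\log N.
\]
Letting $a'\downarrow a$ and taking the supremum over $a$ gives the lower bound in \eqref{eq:tau}.

Finally, in Theorem \ref{thm:upper} we have $\delta=N^{-o(1)}$. Fix an integer $j\ge1$, and cover $[\delta,N]$ by the intervals $[N^a,N^{a+1/j}]$ with $a=-1/j,0,\dots,1-1/j$. Since $\vartheta$ is non-increasing and $w(0)\ge1$, the estimates \eqref{eq:prof1} and \eqref{eq:prof2} bound the right-hand side of \eqref{eq:main} by
\[
\Big(\max_{0\le a\le1}\{w(a)+a\}+\frac1j+o(1)\Big)N\log N.
\]
Letting $j\to\infty$ proves \eqref{eq:tau} and the last assertion.
\end{proof}

\section{A metric for which conversion fails}\label{sec:metric}

We will hide a slowly mixing variable from all the full conditionals. Given $T$, put $m=4^{T+3}$ and choose an integer $k$ with $2^k\ge m^2$. On the group $A=\mathbb Z_4\times\mathbb Z_2^k\times\mathbb Z_2^k$, define
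\[
\psi(s,u,v)=\psi_0(s)(-1)^{u\cdot v},\qquad\psi_0(0)=\psi_0(1)=1,\quad\psi_0(2)=\psi_0(3)=-1.
\]
With $\mathbf e=(1,0,0)$, we have $\psi(\cdot+2\mathbf e)=-\psi$, so $\psi$ has mean zero. We normalize densities, norms and convolutions on $A$ by the uniform probability measure. Every Fourier coefficient of the standard bent function $(-1)^{u\cdot v}$ is $\pm2^{-k}$, as one sees by summing first over $u$. Hence $|\hat\psi|\le2^{-k}$, and Parseval's identity gives
\begin{equation}\label{eq:bent}
\|\psi*\psi\|_2\le2^{-k}.
\end{equation}

For $x\in A^6$, put $\alpha(x)=\psi(x_1+x_2+x_3)$ and $\beta(x)=\psi(x_4+x_5+x_6)$. Let $\pi_0$ have density $1+\alpha\beta/2$. Our example is $\pi=\pi_0^{\otimes m}$, viewed as a distribution on six pixels with values in $S=A^m$. We call the $m$ factors \emph{layers}. Given the initial image and the word of updates, the layers evolve independently, each as a sampler for $\pi_0$.

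\begin{lem}\label{lem:phi}
There is an involution $\Phi$ of $A^6$ with $\alpha\circ\Phi=-\alpha$ and $\beta\circ\Phi=-\beta$, such that $x$ and $\Phi x$ have the same six full conditionals under $\pi_0$.
\end{lem}
\begin{proof}
In each of the triples $(x_1,x_2,x_3)$ and $(x_4,x_5,x_6)$, add $(-1)^s\mathbf e$ to all three entries, where $s$ is the $\mathbb Z_4$ component of the sum of that triple. This sends $s$ to $s+3(-1)^s=3-s$. The parity of $s$ changes, so the map is an involution, and $\psi_0(s)$ changes sign. The sum of any two entries of a triple moves by $2\mathbf e$. The conditional density at pixel $1$ is
\[
v\mapsto1+\tfrac12\psi(v+x_2+x_3)\,\beta(x).
\]
Both factors in the product change sign, so the density is unchanged. The other five pixels are treated in the same way.
\end{proof}

Let $\mathcal F$ be the family of probability measures of the form $(1+c_1\alpha+c_2\beta)\pi_0$. An update acts on densities with respect to $\pi_0$ by conditional expectation. In the first triple it replaces $\alpha$ by $\beta/2$, and in the second it replaces $\beta$ by $\alpha/2$. So updates preserve $\mathcal F$. By Lemma \ref{lem:phi}, every member of $\mathcal F$ gives each pair $\{x,\Phi x\}$ the same mass as $\pi_0$ does.

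\begin{lem}\label{lem:word}
Let $I_*$ be the word of length $18$ consisting of $(1,2,3)$ three times followed by $(4,5,6)$ three times. The law of a layer started from $x$ and updated along $I_*$ is within $2^{-k-1}$ in total variation of $\mu_x=(1+\frac12\beta(x)\alpha)\pi_0\in\mathcal F$.
\end{lem}
\begin{proof}
Let $Z_1,\dots,Z_9$ be the sums of the first triple after each of the first nine updates. They are independent, with density $1+\frac12\beta(x)\psi$. After these updates the triple has sum $Z_9$, and its second and third entries are
\[
x_2+(Z_2+Z_5+Z_8)-(Z_1+Z_4+Z_7),\qquad x_3+(Z_3+Z_6+Z_9)-(Z_2+Z_5+Z_8).
\]
Each of $Z_1+Z_4$ and $Z_3+Z_6$ has density $1+\frac14\psi*\psi$, which is within $2^{-k-3}$ of uniform by \eqref{eq:bent}. Replace them by independent uniform variables. The two entries then become uniform, and independent of each other and of $Z_9$. So the law of the first triple is within $2^{-k-2}$ of the density $1+\frac12\beta(x)\alpha$. By the same argument, the conditional law of the second triple after the last nine updates is within $2^{-k-2}$ of the density $1+\frac12\alpha\beta$. The product of these two densities is that of $\mu_x$.
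\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Call two images \emph{equivalent} if, in every layer, they are equal or are exchanged by $\Phi$. Let $\rho=1/m$ for distinct equivalent images and $\rho=1$ for inequivalent ones. This defines an ultrametric. Equivalent images have the same full conditionals, so \eqref{TV} holds with $B=6$.

Cut the word of the first $t$ updates into $\lfloor t/18\rfloor$ segments of length $18$ and a remainder. Let $H$ be the number of segments equal to $I_*$, and put
\[
\theta_t=\E\,(3/4)^H=\big(1-\tfrac14\,6^{-18}\big)^{\lfloor t/18\rfloor}.
\]
Any two of the measures $\mu_x$ are within $1/2$ in total variation. By Lemma \ref{lem:word}, each occurrence of $I_*$ therefore multiplies the total variation distance of a layer from $\pi_0$ by at most $1/2+2^{-k}\le3/4$. Summing over layers and using $\rho\le1$, we get $W(t)\le m\theta_t$.

For a word with $H\ge1$, the law of each layer at time $t$ is within $2^{-k}$ of a member of $\mathcal F$, since $\mathcal F$ is convex and is preserved by updates. So the law of the equivalence class of $X^t$ is within $m2^{-k}\le1/m$ of its equilibrium law. As $\Prob[H=0]\le\theta_t$, coupling the classes gives $W(t)\le\theta_t+2/m$. Combining the two estimates,
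\[
W(t)\le\theta_t+\min\{m\theta_t,\,2/m\}\le3\sqrt{\theta_t}\le Ce^{-ct},
\]
with absolute constants $C$ and $c$.

Now start from the zero image, where $\alpha=\beta=1$ in every layer, and condition on the word. An update replaces $(\E\alpha,\E\beta)$ by $(\E\beta/2,\E\beta)$ or by $(\E\alpha,\E\alpha/2)$. At time $T$, the average $\bar\alpha$ of $\alpha$ over the layers thus has mean at least $2^{-T}$ and variance at most $1/m$. Under $\pi$ it has mean $0$ and variance $1/m$. By Chebyshev's inequality, the event $\bar\alpha\ge2^{-T-1}$ has probability at least $15/16$ for every word, and at most $1/16$ under $\pi$. Hence $\tau(1/2)>T$.
\end{proof}

\begin{rem*}
The two sides of the sharp bound have the same explanation. While the Wasserstein distance is $r$, each sweep of $N$ updates writes at most about $r$ units of relative entropy into the image. This information can be stored in differences too small for $d_W$ to detect, and erasing it can take $N\log r$ steps. The markers of Section \ref{sec:lower} store it in this way. Lemma \ref{lem:rec} shows that no field in the class keeps it substantially longer.

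Two questions are left open. We do not know whether Theorem \ref{thm:upper} holds with $\delta=N^{-o(1)}$ under \eqref{TV} alone, or on graphs whose degree is a power of $N$. Also, the examples of Theorem \ref{thm:lower} have polylogarithmic degree, so a better conversion may exist when $\Delta$ and $B$ are bounded.
\end{rem*}

\begin{thebibliography}{99}

\bibitem{ALZ} F. Ascolani, H. Lavenant and G. Zanella, \emph{Entropy contraction of the Gibbs sampler under log-concavity}, arXiv:2410.00858.

\bibitem{CMS} P. Caputo, F. M\"unch and J. Salez, \emph{Entropy and curvature: beyond the Peres--Tetali conjecture}, arXiv:2401.17148.

\bibitem{F} D.A. Freedman, \emph{On tail probabilities for martingales}, Ann. Probab. 3 (1975), 100--118.

\bibitem{G} A.L. Gibbs, \emph{Convergence in the Wasserstein metric for Markov chain Monte Carlo algorithms with applications to image restoration}, Stoch. Models 20 (2004), 473--492.

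\bibitem{GDK} A. Goyal, G. Deligiannidis and N. Kantas, \emph{Mixing time bounds for the Gibbs sampler under isoperimetry}, arXiv:2506.22258.

\bibitem{J} O. Jovanovski, \emph{Convergence bound in total variation for an image restoration model}, arXiv:1401.7264 (2014).

\bibitem{LLP} D.A. Levin, M.J. Luczak and Y. Peres, \emph{Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability}, Probab. Theory Related Fields 146 (2010), 223--265.

\bibitem{MT} M. Madiman and P. Tetali, \emph{Information inequalities for joint distributions, with interpretations and applications}, IEEE Trans. Inform. Theory 56 (2010), 2699--2713. The idea of factorizing entropy over the small clusters of a sparse random set, used in Lemma \ref{lem:rec}, comes from Z. Chen, K. Liu and E. Vigoda, \emph{Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion}, Proc. STOC 2021.

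\bibitem{MS} N. Madras and D. Sezer, \emph{Quantitative bounds for Markov chain convergence: Wasserstein and total variation distances}, Bernoulli 16 (2010), 882--908.

\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Wasserstein continuity of entropy and outer bounds for interference channels}, IEEE Trans. Inform. Theory 62 (2016), 3992--4002.

\bibitem{QH} Q. Qin and J.P. Hobert, \emph{Wasserstein-based methods for convergence complexity analysis of MCMC with applications}, arXiv:1810.08826.

\bibitem{RR} G.O. Roberts and J.S. Rosenthal, \emph{One-shot coupling for certain stochastic recursive sequences}, Stochastic Process. Appl. 99 (2002), 195--208.

\bibitem{S} J. Salez, \emph{Cutoff for non-negatively curved Markov chains}, J. Eur. Math. Soc. 26 (2024), 4375--4392.

\bibitem{WW} N.-Y. Wang and L. Wu, \emph{Convergence rate and concentration inequalities for Gibbs sampling in high dimension}, Bernoulli 20 (2014), 1698--1716.

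\end{thebibliography}

\end{document}
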